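# Degree distributions of graphs from exchangeable random measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caron and Fox showed that exchangeable random measures can generate sparse graphs whose degrees follow a power law with exponent between one and two. We determine how far this can be extended. A law $\pi$ is the limit of the expected degree proportions for some exchangeable random measure if and only if it is a mixture of Fisher's logarithmic series laws, that is, if and only if $(k\pi_k)$ is completely monotone. The same laws are exactly the almost sure limits, for a fixed graphex, of the empirical degree distribution averaged over the logarithm of the size. No integrability or regular variation is assumed. Thus every zeta law occurs, while truncated Poisson and geometric laws never do. We then show that the Caron–Fox model itself, with an infinite-mean Lévy measure, attains every exponent greater than one. Its empirical degree distribution then has a random limit, and for exponents above two the ratio of edges to nodes converges in distribution to a finite limit. This requires giant hubs: if the largest degree is negligible compared with the number of nodes, the exponent is below two, and the law found by Caron and Fox is extremal.

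*MSC:* Primary 05C80, 60G09; secondary 60G55.

*Keywords:* random graphs, exchangeability, graphex, logarithmic series, Lévy measure.

## 1. Introduction

The degree distribution is usually the first feature on which a network model is compared with data. When a class of models is defined by a symmetry, it is therefore important to know which degree distributions the symmetry permits. For exchangeable adjacency matrices the answer is degenerate, since the graph is dense or empty.

Caron and Fox (2017) proposed to represent the graph by an exchangeable point process on $\mathbb R_+^2$, observed on a square $[0,\alpha]^2$. For the multigraph built on a generalized gamma process with index $\sigma\in(0,1)$, they found that the proportion of nodes of degree $k$ tends to the Sibuya law

$$p_{\sigma,k}=\frac{\sigma\,\Gamma(k-\sigma)}{\Gamma(1-\sigma)\,k!}\sim\frac{\sigma}{\Gamma(1-\sigma)}\,k^{-1-\sigma}.\tag{1}$$

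Veitch and Roy (2015) and Borgs et al. (2018) developed the general class of such graphs, now called graphex processes. Caron, Panero and Rousseau (2023) proved that (1) holds for simple graphs from a wide family of integrable, regularly varying graphexes. In all their regimes the average degree diverges. Kilian, Guedj and Caron (2025) obtained a near-linear number of edges. Lee et al. (2019) reached exponents above two with a model that is not projective.

We ask which of these restrictions come from exchangeability itself. The answer is expressed through the logarithmic series laws of Fisher, Corbet and Williams (1943), for which $\pi_k\propto q^k/k$. Our results are as follows.

- **Characterization.** The possible limits of the expected degree proportions are exactly the mixtures of logarithmic series laws. So are the possible almost sure limits of the empirical proportions averaged over $\log\alpha$ (Theorem 3).
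- **Finite sizes.** After averaging over $\log \alpha$ in a finite window, the constraint holds with an explicit error bound for every model (Theorem 4).
- **Leaves.** A limit law with mean $d$ gives mass at least about $1/\log d$ to degree one. We find the exact bound (Corollary 7).
- **Power laws and linear sparsity.** The Caron–Fox model with an infinite-mean Lévy measure attains every exponent in $(1,\infty)$. Above exponent two, its average degree converges in distribution to a finite limit (Theorem 9).
- **Hubs.** If the largest degree is a vanishing fraction of the number of nodes, the exponent is at most one plus the limiting proportion of leaves. The law (1) attains this bound (Theorem 8).

The closest work in method concerns ties for the maximum of a discrete sample. Logarithmic series terms appear for geometric samples (Eisenberg, Stengle and Strang, 1993; Brands, Steutel and Wilms, 1994), and their mixtures appear for the Bernoulli sieve (Gnedin et al., 2009, Theorem 2.4). Our main observation is that, in every exchangeable graph process, the degree of a uniformly chosen node is essentially such a number of ties.

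Section 2 gives background and Section 3 defines the two models we use. Section 4 states the results that hold across the whole class, and Section 5 treats special cases. The longer proofs are in the appendices.

## 2. Background

### 2.1. Exchangeable graph processes

An *exchangeable graph process* is a symmetric, simple, locally finite point process $Z$ on $\mathbb R_+^2$ whose law is unchanged when the same measure-preserving bijection is applied to both coordinates. Throughout, self-edges are deleted, and what remains is assumed to be almost surely nonzero.

The graph $G_\alpha$ has the points of $Z$ in $[0,\alpha]^2$ as edges, and the labels that appear in these edges as nodes. It has $N_\alpha$ nodes, $N^{(e)}_\alpha$ edges, largest degree $\Delta_\alpha$, and $N_{\alpha,k}$ nodes of degree $k$. We write

$$f_{\alpha,k}=\frac{N_{\alpha,k}}{N_\alpha},\qquad \langle g_\alpha\rangle_T=\frac1{\log T}\int_1^T g_\alpha\,\frac{d\alpha}{\alpha},$$

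with $0/0=0$. Thus $\mathbb E f_{\alpha,k}$ is the probability that a uniformly chosen node has degree $k$.

A *degree law* is a nonnegative sequence $(\pi_k)_{k\ge1}$ with sum at most one. The missing mass is placed at $\infty$. Degree laws converge when each coordinate converges.

We use three known facts.

**(F1)** The law of $Z$ is a mixture of laws of *graphex processes*, each generated by a fixed graphex (Kallenberg, 2005, Theorem 9.24; Veitch and Roy, 2015). A graphex process is exchangeable, and its restrictions to $[0,\alpha]^2$ and $(\alpha,\infty)^2$ are independent. In the basic case, labels and types form a Poisson process that is homogeneous in the label, and pairs are joined independently with a probability depending on their types.

**(F2)** Giving the nodes of $G_\alpha$ new independent uniform labels in $[0,\alpha]$ does not change its law (Veitch and Roy, 2019, Lemma 3.1).

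**(F3)** Let $\eta$ be a point process on $(a,\infty)\times[0,a]$. Suppose it has finitely many points in each bounded set, its first coordinates are distinct, and its law is invariant under measure-preserving bijections of the first coordinate. Then, given some random finite measure $\nu$ on $[0,a]$, it is Poisson with mean measure $d\theta\,\nu(dr)$. This is de Finetti's theorem for marked point processes (Kallenberg, 2005, Chapter 1).

### 2.2. Mixtures of logarithmic series laws

**Definition 1.** For $0<x<\infty$, let

$$L_x(k)=\frac{(1-e^{-x})^k}{kx},\qquad k\ge1.$$

Let $L_0$ and $L_\infty$ be the point masses at $1$ and $\infty$, so that $x\mapsto L_x(k)$ is continuous on $[0,\infty]$. The class $\mathcal L$ consists of the laws $\int L_x\,Q(dx)$, where $Q$ is a probability measure on $[0,\infty]$.

**Lemma 2.** *A degree law $\pi$ belongs to $\mathcal L$ if and only if $k\pi_k=\int_{[0,1]}q^{k-1}\mu(dq)$ for some finite measure $\mu$, or equivalently, if and only if $(k\pi_k)_{k\ge1}$ is completely monotone. In particular, $\mathcal L$ is closed under mixtures and limits.*

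**Proof.** Put $q=1-e^{-x}$. Then $kL_x(k)=(q/x)q^{k-1}$, with $q/x=1$ at $x=0$, which gives the representation. Conversely, the representation yields $\int(x/q)\,\mu(dq)=\sum_k\pi_k\le1$. Hence $\mu\{1\}=0$, and $(x/q)\mu(dq)$ defines a subprobability law for $x$. Placing the remaining mass at $\infty$ gives $Q$. The second equivalence is Hausdorff's moment theorem. ∎

## 3. Network models

### 3.1. Graphs from completely random measures

In the model of Caron and Fox, the pairs $(\theta_i,w_i)$ form a Poisson process with mean measure $d\theta\,\rho(dw)$, where $\int\min(1,w)\rho(dw)<\infty$. They are the atoms of a completely random measure (CRM). Distinct nodes are joined independently with probability $1-e^{-2w_iw_j}$. We write $\bar\rho(w)=\rho(w,\infty)$.

### 3.2. Nested hub graphs

Fix $0\le s_0<s_1<\cdots$ tending to infinity. Put $u_n=e^{-s_n}$, and call $x_n=s_n-s_{n-1}$ the *gaps*. For each $n\ge1$ there are two types of node, whose labels form independent Poisson processes:

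- hubs of level $n$, at rate $u_{n-1}-u_n$;
- peripheral nodes of level $n$, at rate $n!$.

A peripheral node of level $n$ is joined to every hub of level at least $n$, and there are no other edges.

In $[0,\alpha]$ there are finitely many hubs, each with finitely many neighbours, so this is a graphex process. For large $\alpha$, nearly all nodes are peripheral nodes at the highest level that contains a hub. Their degree is the number of hubs tied at that level.

## 4. General properties

### 4.1. Characterization of the degree distributions

**Theorem 3 (Characterization).** *For a degree law $\pi$, the following are equivalent.*

1. *Some exchangeable graph process satisfies $\mathbb Ef_{\alpha,k}\to\pi_k$ as $\alpha\to\infty$, for every $k$.*
2. *Some process with a fixed graphex satisfies $\langle f_{\alpha,k}\rangle_T\to\pi_k$ almost surely as $T\to\infty$, for every $k$.*
3. *$\pi\in\mathcal L$.*

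*Moreover, for every exchangeable graph process, all subsequential limits of $(\langle\mathbb Ef_{\alpha,k}\rangle_T)_k$ as $T\to\infty$ lie in $\mathcal L$. Almost surely, so do all subsequential limits of $(\langle f_{\alpha,k}\rangle_T)_k$.*

The theorem follows from the next three results, which are proved in Appendix A. The first gives the constraint, the second passes from expectations to realizations, and the third supplies the examples.

**Theorem 4 (Finite windows).** *For every exchangeable graph process and all $0<a<b$, there is $\pi\in\mathcal L$ such that, for all $k\ge1$,*

$$\left|\frac1{\log(b/a)}\int_a^b\mathbb Ef_{\alpha,k}\,\frac{d\alpha}\alpha-\pi_k\right|\le\frac{k+9}{\log(b/a)}+\Pr(N_a=0).$$

**Proposition 5 (Self-averaging).** *For a fixed graphex and each $k$, $\langle f_{\alpha,k}\rangle_T-\langle\mathbb Ef_{\alpha,k}\rangle_T\to0$ almost surely.*

**Proposition 6 (Realization).** *Let $\pi\in\mathcal L$.*

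*(a) Some mixture of graphex processes has $\mathbb Ef_{\alpha,k}\to\pi_k$ for all $k$.*

*(b) Some nested hub graph with deterministic $(s_n)$ has $\langle\mathbb Ef_{\alpha,k}\rangle_T\to\pi_k$ for all $k$.*

**Proof of Theorem 3.** Apply Theorem 4 with $a=\log T$ and $b=T$. Its right-hand side tends to zero, and the average over $[a,T]$ differs from $\langle\mathbb Ef_{\alpha,k}\rangle_T$ by at most $\log a/\log T$. Since $\mathcal L$ is closed, it contains every subsequential limit of the expected averages.

Proposition 5 gives the almost sure assertion for a fixed graphex, and (F1) extends it to every process. In particular, each of 1 and 2 implies 3. The converses follow from Propositions 5 and 6. ∎

### 4.2. Proportion of leaves

**Corollary 7.** *Let $\pi\in\mathcal L$ have mean at most $d$, where $1<d<\infty$. Let $x_d>0$ solve $(e^x-1)/x=d$. Then*

$$\pi_1\ge\frac{1-e^{-x_d}}{x_d},$$

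*with equality for $\pi=L_{x_d}$. The bound is asymptotic to $1/\log d$ as $d\to\infty$.*

**Proof.** The mean of $L_x$ is $\int_0^1e^{xu}du$, which is increasing and convex in $x$. By Jensen's inequality, $\int x\,Q(dx)\le x_d$. The function $L_x(1)=\int_0^1e^{-xu}du$ is decreasing and convex, so Jensen's inequality gives $\pi_1\ge L_{x_d}(1)$. Finally, $x_d\sim\log d$. ∎

For example, a limit law with mean at most ten has more than a quarter of its mass at degree one.

### 4.3. Graphs without giant hubs

The next theorem is proved in Appendix C.

**Theorem 8 (Lower bound on the tail).** *Let an exchangeable graph process satisfy $\Delta_\alpha/N_\alpha\to0$ in probability. Let $\pi$ be any subsequential limit of $(\langle\mathbb Ef_{\alpha,k}\rangle_T)_k$, for instance the limit of $(\mathbb Ef_{\alpha,k})_k$ if it exists. Let $D$ have law $\pi$.*

*(a) For all $p\in(0,1)$,*

$$\mathbb E[1-(1-p)^D]\ge p^{\pi_1}.\tag{2}$$

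*(b) If $0<\pi_1<1$, then $\mathbb ED^{\pi_1}=\infty$. In particular, if $D$ is finite and $\pi_k\asymp k^{-\gamma}$, then $\gamma\le1+\pi_1<2$.*

*(c) If $N^{(e)}_\alpha/N_\alpha$ is also bounded in probability, then $\pi_1=1$.*

## 5. Special cases

### 5.1. Classical degree laws

The following laws are attainable in both senses of Theorem 3, by Lemma 2.

- **Zeta laws**, $\pi_k\propto k^{-\gamma}$ with $\gamma>1$. Here $k^{1-\gamma}\propto\int_0^\infty e^{-ks}s^{\gamma-2}ds$.
- **Power laws with cutoff**, $\pi_k\propto k^{-\gamma}q^k$ with $\gamma\ge1$ and $0<q<1$.
- **Yule–Simon laws**, $\pi_k=cB(k,c+1)$ with $c>0$. Here $k\pi_k=c^2\int_0^1q^k(1-q)^{c-1}dq$. The case $c=2$ is the degree law of the preferential attachment tree.

On the other hand, every $\pi\in\mathcal L$ has $(k\pi_k)$ nonincreasing and log-convex. Hence no exchangeable graph process attains any of the following.

- **Zero-truncated Poisson laws**, the degree laws of sparse Erdős–Rényi graphs without their isolated nodes.
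- **Geometric laws**, and more generally $\pi_k\propto k^{-\gamma}q^k$ with $\gamma<1$ and $0<q<1$.
- **Laws on $\{2,3,\dots\}$**, such as those of preferential attachment with at least two edges per new node.

### 5.2. Generalized gamma process

Take $\rho(dw)\propto w^{-1-\sigma}e^{-\tau w}dw$ with $\sigma\in(0,1)$ and $\tau>0$. A node of weight $w$ has a Poisson degree with mean $O(\alpha w)$. The expected sum of the $m$th powers of the degrees is therefore $O(\alpha^{m+1})$, and $\Delta_\alpha=O(\alpha^{1+1/m})$ in probability for every $m$. Caron and Fox proved that $N_\alpha=\Omega(\alpha^{1+\sigma})$, so Theorem 8 applies.

The limit law is (1) (Caron, Panero and Rousseau, 2023). It has $\pi_1=\sigma$ and $\mathbb E[1-(1-p)^D]=p^\sigma$, so equality holds in (2) for every $p$. Without giant hubs, no exchangeable model has a larger power-law exponent at the same proportion of leaves.

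### 5.3. Infinite-mean completely random measures

Suppose now that, for some $\sigma,\beta\in(0,1)$ and $c_0,c_\infty>0$,

$$\bar\rho(w)\sim c_0w^{-\sigma}\quad(w\to0),\qquad\bar\rho(w)\sim c_\infty w^{-\beta}\quad(w\to\infty).\tag{3}$$

An example is $\rho(dw)=w^{-1-\sigma}(1+w)^{\sigma-\beta}dw$.

Let $J_1>J_2>\cdots$ be the points of a Poisson process whose mean measure has tail $c_\infty w^{-\beta}$. Put $J=\sum_iJ_i$ and $P_i=J_i/J$, so that $P=(P_i)$ has the Poisson–Dirichlet law $\mathrm{PD}(\beta,0)$. Let $K_m$ be the number of distinct values among $m$ independent draws from $P$, and define the random law

$$\Pi_k=\sum_{m\ge1}p_{\sigma,m}\Pr(K_m=k\mid P).$$

**Theorem 9 (All exponents and linear sparsity).** *Under (3), the CRM graph has the following properties.*

*(a) As $\alpha\to\infty$, $(f_{\alpha,k})_k$ converges in distribution to $(\Pi_k)_k$.*

*(b) If $\beta<\sigma$, then $N^{(e)}_\alpha/N_\alpha$ converges in distribution to $\sum_iP_i^\sigma$, which is almost surely finite.*

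*(c) Almost surely, $k^{\sigma/\beta}\sum_{j\ge k}\Pi_j$ has a positive finite limit as $k\to\infty$.*

*(d) $\mathbb Ef_{\alpha,k}\to\pi_k$, where*

$$\pi_k=\frac{\sigma}{\beta\,\Gamma(\sigma)\Gamma(1-\sigma)}\,\frac1k\int_0^1\frac{(1-r^\beta)^k\,r^{\sigma-1}}{(1-r)^{1+\sigma}}\,dr\ \sim\ \frac{\sigma\,\Gamma(\sigma/\beta)}{\beta^2\,\Gamma(\sigma)\Gamma(1-\sigma)}\,k^{-1-\sigma/\beta}.$$

The proof is in Appendix D. The exponent $1+\sigma/\beta$ takes every value in $(1,\infty)$, and it exceeds two exactly when $\beta<\sigma$. The integral in (d) displays the mixture required by Theorem 3, with $q=1-r^\beta$.

## 6. Discussion

Several earlier works are related to Theorem 9. Ayed, Lee and Caron (2019) used Lévy measures with different indices at zero and infinity to model double power laws in partitions. Counts of distinct draws from Poisson–Dirichlet weights occur in the erased configuration model with infinite-mean degrees (Bhamidi, van der Hofstad and Hooghiemstra, 2010). Avena et al. (2022) study the same link function with rescaled independent infinite-mean weights, and find exponent two. In Theorem 9 the ratio of the two indices sets the exponent, and the model remains projective.

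The modes of convergence matter. Theorem 3 does not say that the empirical degree distribution at a single large size is close to $\pi$. In a nested hub graph nearly all nodes share one degree, which changes with $\alpha$. In Theorem 9 the limiting empirical distribution has a power-law tail with a deterministic exponent, but the distribution itself is random. The linear edge count there holds in distribution, and we do not claim it almost surely.

The construction for statement 1 of Theorem 3 uses a random graphex, as Kallenberg's representation allows. We have not determined which members of $\mathcal L$ are limits of $\mathbb Ef_{\alpha,k}$ for a fixed graphex without averaging over sizes.

## Appendix A. Proofs of results on the characterization

For a finite measure $\nu$ on a compact interval, let $h^\nu_k(t)$ be the probability that a Poisson process with mean measure $t\nu$ is nonempty and has exactly $k$ points at its leftmost location. Lemma 10 in Appendix B describes the logarithmic averages of $h_k^\nu$.

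### A.1. Proof of Theorem 4

Fix $k\ge1$ and $\alpha\in(a,b]$. Call the node of $G_\alpha$ with the smallest label the *first node*. Let $D_\alpha$ be its degree, with $D_\alpha=0$ if the graph is empty. By (F2),

$$\Pr(D_\alpha=k)=\mathbb Ef_{\alpha,k}.$$

**Step 1: a Poisson process.** For each $\theta>a$ with a neighbour in $[0,a]$, let $r(\theta)$ be its smallest such neighbour. This exists by local finiteness. The point process $\sum_\theta\delta_{(\theta,r(\theta))}$ satisfies the hypotheses of (F3), because a measure-preserving bijection of $(a,\infty)$ extends by the identity to one of $\mathbb R_+$. Let $\nu$ be the random measure given by (F3).

Let $D'_\alpha$ be the number of $\theta\in(a,\alpha]$ at which $r(\theta)$ takes its minimum over this range, or zero if there are no such $\theta$. Then

$$\Pr(D'_\alpha=k)=\mathbb E\,h^\nu_k(\alpha-a).$$

**Step 2: ties and degrees.** Let $B$ be the event that the first node has at least one neighbour in $[0,a]$ and at most $k$ neighbours in $(a,\alpha]$. We claim that on $\{N_a>0\}\setminus B$,

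$$D_\alpha=k\iff D'_\alpha=k.$$

On this event the first node has a label $v\le a$. Say it has $i$ neighbours in $[0,a]$ and $j$ in $(a,\alpha]$. For $\theta\le\alpha$, the label $r(\theta)$ is a node of $G_\alpha$. Hence $r(\theta)\ge v$, with equality exactly when $\theta$ is adjacent to $v$. So $D'_\alpha=j$ whenever $j\ge1$.

Outside $B$ there are two cases. If $i=0$, then $j\ge1$ and $D_\alpha=D'_\alpha=j$. If $j>k$, then both quantities exceed $k$. This proves the claim.

To bound $\Pr(B)$, use (F2) and condition on the graph before relabelling, on which node is first, and on its label $v$. The other labels are then independent and uniform on $(v,\alpha]$, so each is at most $a$ with probability at most $a/\alpha$. Choose $\min(D_\alpha,k+1)$ neighbours of the first node without looking at their labels. On $B$, one of them has label at most $a$. Thus $\Pr(B)\le(k+1)a/\alpha$, and

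$$\big|\mathbb Ef_{\alpha,k}-\mathbb E\,h^\nu_k(\alpha-a)\big|\le(k+1)\frac a\alpha+\Pr(N_a=0).\tag{4}$$

**Step 3: averaging.** The measures $dt/(t+a)$ on $[0,b-a]$ and $dt/t$ on $[a,b]$ both have mass $\log(b/a)$. The first exceeds the second only on $[0,a]$, where its mass is at most $\log2$. Since $0\le h_k^\nu\le1$,

$$\left|\int_a^bh^\nu_k(\alpha-a)\frac{d\alpha}\alpha-\int_a^bh^\nu_k(t)\frac{dt}t\right|\le1.\tag{5}$$

Let $\pi^\nu\in\mathcal L$ be given by Lemma 10, and put $\pi=\mathbb E\pi^\nu\in\mathcal L$. Integrate (4) against $d\alpha/\alpha$. The first term on its right contributes at most $k+1$, the bound (5) contributes $1$, and Lemma 10 contributes $7$. Dividing by $\log(b/a)$ completes the proof. ∎

### A.2. Proof of Proposition 5

We use the covariance method familiar from almost sure central limit theorems (Lacey and Philipp, 1990).

Let $\alpha<\alpha'$ and $\varepsilon=\alpha/\alpha'$. Let $G'$ be the graph defined by $Z$ on $(\alpha,\alpha']^2$. Write $N'$ and $N'_k$ for its numbers of nodes and of nodes of degree $k$, and put $f'=N_k'/N'$. By (F1), $f'$ is independent of $f_{\alpha,k}$. By (F2), $G'$ arises from $G_{\alpha'}$ by deleting nodes independently with probability $\varepsilon$ and discarding isolated nodes.

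For each node of $G_{\alpha'}$, of degree $d$ say, fix $\min(d,k+1)$ neighbours before the deletion. Call the node *affected* if it or one of these neighbours is deleted. This has probability at most $(k+2)\varepsilon$. An unaffected node remains in $G'$, and has degree $k$ there exactly when $d=k$. Therefore

$$|f_{\alpha',k}-f'|\le\frac{|N_{\alpha',k}-N'_k|+(N_{\alpha'}-N')}{N_{\alpha'}}$$

is at most twice the proportion of affected nodes. It follows that

$$|\operatorname{Cov}(f_{\alpha,k},f_{\alpha',k})|\le\mathbb E|f_{\alpha',k}-f'|\le2(k+2)\,\alpha/\alpha'.$$

Integration gives $\operatorname{Var}\langle f_{\alpha,k}\rangle_T\le4(k+2)/\log T$. Chebyshev's inequality and the Borel–Cantelli lemma prove the result along $\log T=n^2$. It extends to all $T$ because $0\le f_{\alpha,k}\le1$ and $(n+1)^2/n^2\to1$. ∎

### A.3. Proof of Proposition 6

Consider a nested hub graph. Let $M$ be the highest level of a hub in $[0,\alpha]$, and let $R_\alpha$ be the number of hubs at that level. Then $M\to\infty$ as $\alpha\to\infty$.

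Given the hubs, there are $\mathrm{Poisson}(\alpha M!)$ peripheral nodes of level $M$, all of degree $R_\alpha$. The number of peripheral nodes at lower levels is Poisson with mean at most $2\alpha(M-1)!$. Higher levels contribute no nodes, and there are $O(\alpha)$ hubs. Hence $f_{\alpha,k}-\mathbf 1\{R_\alpha=k\}\to0$ in probability.

Let $\nu$ put mass $u_{n-1}-u_n$ at the point $1/n$, and write $q_n=1-e^{-x_n}$. We obtain

$$\mathbb Ef_{\alpha,k}=h^\nu_k(\alpha)+o(1),\qquad h^\nu_k(\alpha)=\sum_{n\ge1}e^{-\alpha u_{n-1}}\frac{(\alpha u_{n-1}q_n)^k}{k!}.\tag{6}$$

Write $\pi=\int L_x\,Q(dx)$.

**Part (a).** For $0<x<\infty$, take $s_n=x(n+U)$ with $U$ uniform on $[0,1]$. Averaging (6) over $U$ turns the sum into an integral:

$$\mathbb Ef_{\alpha,k}=\frac{(1-e^{-x})^k}{k!\,x}\int_0^\alpha y^{k-1}e^{-y}dy+o(1)\longrightarrow L_x(k).$$

For $x=0$, use a symmetrized homogeneous Poisson process on $\mathbb R_+^2$, whose edges are all isolated. For $x=\infty$, use the complete graph on a unit-rate Poisson process. In both cases $\mathbb Ef_{\alpha,k}\to L_x(k)$. Now draw $x$ from $Q$ and apply bounded convergence.

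**Part (b).** Take $s_0=0$. By (6) and Lemma 10 with $a=1$ and $b=T$,

$$\langle\mathbb Ef_{\alpha,k}\rangle_T=\frac1{\log T}\sum_{n\ge1:\ s_n\le\log T}x_nL_{x_n}(k)+o(1).\tag{7}$$

Fix $y_1,y_2,\ldots\in[0,\infty]$ such that $m^{-1}\sum_{j\le m}L_{y_j}(k)\to\pi_k$ for every $k$. Almost every independent sample from $Q$ has this property. Put $y'_j=\min(\max(y_j,1/j),\sqrt j)$.

Divide $\mathbb R_+$ into consecutive stretches of lengths $1,2,3,\dots$. Cut the $j$th stretch into $\lceil j/y'_j\rceil$ equal gaps, of length $z_j$ say. This defines $(s_n)$.

Since $y'_j/(1+j^{-1/2})\le z_j\le y'_j$, we have $e^{-z_j}-e^{-y_j}\to0$. As $L_x(k)$ is a uniformly continuous function of $e^{-x}$, also $L_{z_j}(k)-L_{y_j}(k)\to0$. By summation by parts, the first $m$ stretches contribute

$$\sum_{j\le m}jL_{z_j}(k)=(\pi_k+o(1))\,\frac{m(m+1)}2$$

to the sum in (7). An incomplete last stretch contributes $O(m)$. Thus (7) tends to $\pi_k$. ∎

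## Appendix B. A technical lemma

**Lemma 10 (Ties for the minimum).** *Let $\nu$ be a finite measure on a compact interval, with distribution function $F$. Put*

$$q(r)=\frac{\nu\{r\}}{F(r)},\qquad m(dr)=\frac{\nu(dr)}{F(r)},\qquad I(y,y')=\{r:F(r-)\ge y,\ F(r)\le y'\}.$$

*For $0<a<b$, define, with $0^0=1$,*

$$\pi^\nu_k=\frac1{k\log(b/a)}\int_{I(1/b,1/a)}q(r)^{k-1}\,m(dr).$$

*Then $\pi^\nu\in\mathcal L$, and for all $k\ge1$,*

$$\left|\int_a^bh^\nu_k(t)\frac{dt}t-\pi^\nu_k\log(b/a)\right|\le7.$$

**Proof.** The definitions make sense because $F>0$ holds $\nu$-almost everywhere. On $\{r:F(r-)>0\}$, the Stieltjes measure of $\log F$ is

$$\sum_{k\ge1}\frac{q(r)^{k-1}}k\,m(dr).$$

Indeed, both measures equal $dF/F$ off the atoms, and both give an atom the mass $-\log(1-q(r))$. For $0<y\le y'$, this measure gives the interval $I(y,y')$ mass at most $\log(y'/y)$. Hence $\sum_k\pi^\nu_k\le1$, and $\pi^\nu\in\mathcal L$ by Lemma 2.

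The set $\{r:y\le F(r)\le y'\}$ consists of $I(y,y')$ and at most one further point, whose $m$-mass is at most one. Therefore

$$m\{r:y\le F(r)\le y'\}\le1+\log(y'/y).\tag{8}$$

Count the Poisson points that have no point to their left and exactly $k-1$ other points at their own location. The Mecke formula gives

$$k\,h^\nu_k(t)=\int t\,e^{-tF(r)}\frac{(t\nu\{r\})^{k-1}}{(k-1)!}\,\nu(dr)=\int q^{k-1}\,\frac{(tF)^ke^{-tF}}{(k-1)!}\,dm.$$

With $Y\sim\mathrm{Gamma}(k,1)$, it follows that

$$k\int_a^bh^\nu_k(t)\frac{dt}t=\mathbb E\int q^{k-1}\,\mathbf 1\{Y/b\le F\le Y/a\}\,dm.$$

The symmetric difference of $[Y/b,Y/a]$ and $[1/b,1/a]$ is covered by two intervals of logarithmic length $|\log Y|$. By (8), replacing $Y$ by $1$ changes the right-hand side by at most $2+2\,\mathbb E|\log Y|$. Passing from $\{1/b\le F\le1/a\}$ to $I(1/b,1/a)$ changes it by at most one more.

Since $\mathbb EY=k$ and $Y$ has density at most one, $\mathbb E|\log Y|\le k+1$. After division by $k$, the total error is at most $(2k+5)/k\le7$. ∎

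## Appendix C. Proof of results on graphs without giant hubs

We prove Theorem 8. For $p\in(0,1)$, define

$$\phi_\alpha(p)=1-\sum_kf_{\alpha,k}(1-p)^k\in[p,1].$$

**Step 1: concentration under sampling.** By (F2), $G_{p\alpha}$ arises from $G_\alpha$ by keeping nodes independently with probability $p$ and discarding isolated nodes. Condition on the unlabelled graph $G_\alpha$, with degrees $d_u$. The conditional mean of $N_{p\alpha}$ is $pN_\alpha\phi_\alpha(p)$.

Let $\delta_v$ be the increase in $N_{p\alpha}$ when $v$ is switched from deleted to kept. It is at most one plus the number of kept neighbours of $v$ that have no other kept neighbour. Hence $0\le\delta_v\le1+\Delta_\alpha$, and

$$\sum_v\mathbb E\delta_v\le N_\alpha+\sum_ud_u\,p(1-p)^{d_u-1}\le2N_\alpha.$$

By the Efron–Stein inequality, the conditional variance of $N_{p\alpha}$ is at most $p(1-p)\sum_v\mathbb E\delta_v^2\le\Delta_\alpha N_\alpha$. The hypothesis now gives

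$$\frac{N_{p\alpha}}{pN_\alpha}-\phi_\alpha(p)\to0\quad\text{in probability}.\tag{9}$$

**Step 2: sampling in small steps.** Fix $n$ large enough that $q=p^{1/n}\ge1/2$, and put $\varepsilon=1-q$. The ratio in (9) is the product of the ratios $N_{q^{i+1}\alpha}/(qN_{q^i\alpha})$ for $0\le i<n$, except on an event of vanishing probability. Applying (9) to each factor yields

$$\phi_\alpha(p)-\prod_{i=0}^{n-1}\phi_{q^i\alpha}(q)\to0\quad\text{in probability}.$$

Both terms lie in $[p,1]$, so

$$\mathbb E\log\phi_\alpha(p)=\sum_{i=0}^{n-1}\mathbb E\log\phi_{q^i\alpha}(q)+o(1).$$

We have $1-\phi_\alpha(q)\le\min(\varepsilon,\ \varepsilon f_{\alpha,1}+\varepsilon^2)$. Since $\log(1-y)\ge-y-y^2$ on $[0,1/2]$, it follows that $\log\phi_\alpha(q)\ge-\varepsilon f_{\alpha,1}-2\varepsilon^2$.

Let $T_j\to\infty$ be the sequence that defines $\pi$. Rescaling $\alpha$ by a constant changes the logarithmic average of a bounded function by $o(1)$. Therefore

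$$\liminf_j\langle\mathbb E\log\phi_\alpha(p)\rangle_{T_j}\ge-n\varepsilon\pi_1-2n\varepsilon^2.$$

Letting $n\to\infty$ gives

$$\liminf_j\langle\mathbb E\log\phi_\alpha(p)\rangle_{T_j}\ge\pi_1\log p.\tag{10}$$

**Step 3: conclusions.** By dominated convergence in $k$, $\langle\mathbb E\phi_\alpha(p)\rangle_{T_j}\to\mathbb E[1-(1-p)^D]$. Jensen's inequality and (10) prove (a).

For (b), put $s=\pi_1$ and suppose that $\mathbb ED^s<\infty$. The variable $p^{-s}[1-(1-p)^D]$ is at most $D^s$ and tends to zero as $p\to0$. Its expectation therefore tends to zero, contradicting (2). For the last assertion of (b), a power law on the positive integers that lies in $\mathcal L$ has $0<\pi_1<1$, since $(k\pi_k)$ is nonincreasing.

For (c), note that $\phi_\alpha(p)\le2pN^{(e)}_\alpha/N_\alpha$ when $N_\alpha>0$. Given $\delta\in(0,1)$, there is thus a constant $C$, independent of $p$, such that $\Pr(\phi_\alpha(p)\le Cp)\ge1-\delta$ for large $\alpha$. For $p<1/C$, the bound (10) gives $\pi_1\log p\le(1-\delta)\log(Cp)$. Letting $p\to0$ yields $\pi_1\ge1-\delta$. ∎

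## Appendix D. Proof of results on the infinite-mean CRM graph

We prove Theorem 9.

### D.1. Nodes and degrees

Call an atom *heavy* if its weight exceeds one, and *light* otherwise. The two families are independent.

Only the law of $G_\alpha$ for each $\alpha$ matters, so we may couple different sizes as we wish. Let $\vartheta_1<\vartheta_2<\cdots$ be a unit-rate Poisson process. Take as heavy weights those $w_i=\bar\rho^{-1}(\vartheta_i/\alpha)$ that exceed one, and generate the light atoms independently.

By (3), $\alpha^{-1/\beta}w_i\to J_i=(c_\infty/\vartheta_i)^{1/\beta}$. Moreover, $\alpha^{-1/\beta}w_i\le C\vartheta_i^{-1/\beta}$ for all heavy atoms. Since $\vartheta_i\sim i$, the following hold almost surely:

- there are $O(\alpha)$ heavy atoms;
- $t:=2\sum_{\rm heavy}w_i\sim2J\alpha^{1/\beta}$;
- the vector $P^\alpha=(2w_i/t)$ of normalized heavy weights tends to $P$ in $\ell^1$.

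In this subsection and the next we condition on $(\vartheta_i)$. By (3) and integration by parts,

$$\psi_0(s):=\int_{(0,1]}(1-e^{-sw})\rho(dw)\sim c_0\Gamma(1-\sigma)s^\sigma\qquad(s\to\infty).$$

Thus $A_\alpha:=\alpha\psi_0(t)$ is of order $\alpha^{1+\sigma/\beta}$.

The heavy neighbours of a light atom of weight $w$ are distributed as the distinct values among $\mathrm{Poisson}(tw)$ draws from $P^\alpha$. By the marking theorem, the number of light atoms with a heavy neighbour is $\mathrm{Poisson}(A_\alpha)$. The number with exactly $k\ge1$ heavy neighbours is Poisson with mean

$$A_\alpha\sum_{m\ge1}p_m(t)\Pr(K_m=k\mid P^\alpha),\qquad p_m(t)=\frac1{\psi_0(t)}\int_{(0,1]}e^{-tw}\frac{(tw)^m}{m!}\rho(dw).$$

The probability vector $(p_m(t))$ has generating function $1-\psi_0((1-z)t)/\psi_0(t)$, which tends to $1-(1-z)^\sigma$. It therefore converges in total variation to $(p_{\sigma,m})$. Also, $\Pr(K_m=k\mid P)$ is continuous in $P$ for the $\ell^1$ distance. Hence the mean above is $A_\alpha(\Pi_k+o(1))$.

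Let $m_0=\int_{(0,1]}w\,\rho(dw)$. By the Mecke formula, the expected number of light atoms with a light neighbour is at most

$$\alpha\psi_0(2m_0\alpha)=O(\alpha^{1+\sigma})=o(A_\alpha).$$

The number of heavy atoms is also $o(A_\alpha)$. Consequently $N_\alpha/A_\alpha\to1$ and $N_{\alpha,k}/A_\alpha\to\Pi_k$ in probability. This proves (a).

### D.2. Edges

Let $\beta<\sigma$, so that $\alpha^2=o(A_\alpha)$. There are $O(\alpha^2)$ edges between heavy atoms, and the expected number between light atoms is at most $m_0^2\alpha^2$.

The heavy atom $i$ has $X_i\sim\mathrm{Poisson}(\lambda_i)$ light neighbours, where $\lambda_i=\alpha\psi_0(2w_i)$. We have $\lambda_i/A_\alpha\to P_i^\sigma$. For large $\alpha$, this ratio is bounded by a constant times $\vartheta_i^{-\sigma/\beta}$, which is summable. Hence $\sum_i\lambda_i/A_\alpha\to\sum_iP_i^\sigma<\infty$.

Since there are $O(\alpha)$ heavy atoms, the Cauchy–Schwarz inequality gives

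$$\mathbb E\Big|\sum_i(X_i-\lambda_i)\Big|\le\sum_i\sqrt{\lambda_i}=O\big(\sqrt{\alpha A_\alpha}\big)=o(A_\alpha).$$

Thus $N^{(e)}_\alpha/A_\alpha\to\sum_iP_i^\sigma$ in probability, which proves (b).

### D.3. Tail of the random limit

Given $P$, let $K(y)$ be a sum of independent Bernoulli variables with means $1-e^{-yP_i}$. This is the number of distinct values among $\mathrm{Poisson}(y)$ draws. Writing $\Gamma(m-\sigma)$ in (1) as an integral gives

$$\Pi_k=\frac\sigma{\Gamma(1-\sigma)}\int_0^\infty y^{-1-\sigma}\Pr(K(y)=k\mid P)\,dy.\tag{11}$$

Therefore

$$k^{\sigma/\beta}\sum_{j\ge k}\Pi_j=\frac\sigma{\Gamma(1-\sigma)}\int_0^\infty z^{-1-\sigma}\Pr\big(K(k^{1/\beta}z)\ge k\mid P\big)\,dz.$$

Almost surely $P_i\sim J^{-1}(c_\infty/i)^{1/\beta}$. The mean $\Phi(y)=\sum_i(1-e^{-yP_i})$ of $K(y)$ thus satisfies $\Phi(y)\sim Sy^\beta$, where $S=c_\infty\Gamma(1-\beta)J^{-\beta}$. The variance of $K(y)$ is at most $\Phi(y)$. So the probability in the last integral tends to $\mathbf 1\{Sz^\beta>1\}$ for almost every $z$.

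Since also $\Phi(y)\le y$, we have $\Phi(y)\le Cy^\beta$ for all $y$, with $C$ depending on $P$. Fix an integer $k_0>\sigma/\beta$. The bound $\Pr(K(y)\ge k\mid P)\le\Phi(y)^k/k!$ shows that, for $k\ge k_0$, the probability in the integral is at most $\min(1,(eCz^\beta)^{k_0})$. Dominated convergence gives the limit $S^{\sigma/\beta}/\Gamma(1-\sigma)$, which proves (c).

### D.4. Expected proportions

By (a) and boundedness, $\mathbb Ef_{\alpha,k}\to\mathbb E\Pi_k$. Rescale the $J_i$ so that $\mathbb Ee^{-vJ}=e^{-v^\beta}$, which does not change $P$. The exponential formula for Poisson processes gives, for $0\le u\le1$,

$$\mathbb E\big[e^{-vJ}u^{K(zJ)}\big]=\exp\Big\{-(v+z)^\beta+u\big[(v+z)^\beta-v^\beta\big]\Big\}.$$

Substitute $y=zJ$ in (11), and use $J^{-\sigma}=\Gamma(\sigma)^{-1}\int_0^\infty v^{\sigma-1}e^{-vJ}dv$. This yields

$$\mathbb E\Pi_k=\frac{\sigma}{\Gamma(\sigma)\Gamma(1-\sigma)}\int_0^\infty\!\!\int_0^\infty v^{\sigma-1}z^{-1-\sigma}e^{-(v+z)^\beta}\frac{[(v+z)^\beta-v^\beta]^k}{k!}\,dv\,dz.$$

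Put $v=sr$ and $z=s(1-r)$. The integral over $s$ is $\int_0^\infty s^{\beta k-1}e^{-s^\beta}ds/k!=1/(\beta k)$, which gives the formula in (d).

In that formula, the range $r>1/2$ contributes an amount exponentially small in $k$. On $r\le1/2$, substitute $r=(y/k)^{1/\beta}$. Dominated convergence shows that the integral is asymptotic to $\beta^{-1}\Gamma(\sigma/\beta)k^{-\sigma/\beta}$. ∎
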